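\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lmm}[thm]{Lemma}
\newtheorem{crl}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}
\title{Lower Bounds for the Late Arrivals Problem:\\ Time to Equilibrium and Truncation Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We consider the single-server queue with unit service time whose customers are scheduled at unit intervals, show up with probability $\rho\in(0,1)$, and have i.i.d.\ exponential delays of mean $\sigma$. Lancia, Guadagni, Ndreca and Scoppola described it by a bivariate Markov chain, proved ergodicity, and bounded the error made by truncating the balance equations. We determine how far these two results can be sharpened.

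For the chain started empty, the total variation distance from equilibrium decays at the exact exponential rate $\max(\rho,e^{-1/\sigma})$. We then find the asymptotics of its mixing time as $\sigma\to\infty$, for loads bounded away from zero with $\log\frac1{1-\rho}=o(\sigma)$. In this range mixing takes much longer than the rate suggests, and cutoff occurs if and only if $(1-\rho)\sqrt{\sigma\log\log\sigma}\,\log\sigma\to\infty$. If in this range $(1-\rho)\sqrt\sigma\to0$, the distance has the limit profile $e^{-u}(1-e^{-u})^{e^u-1}$.

Finally, for fixed $\rho$ and $\sigma$, the system truncated at level $a\to\infty$ has condition number asymptotic to $6a/(1-\rho)$. Its error exceeds the discarded stationary mass by a factor of exact order $\sqrt{\log a}$.
\end{abstract}

\section{Introduction}

A single server needs one unit of time per customer. Customer $i$ is due at time $i-1$. She balks with probability $1-\rho$, and otherwise arrives at time
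\[
t_i=i-1+\xi_i\,,
\]
where $\xi_i$ is exponential with mean $\sigma$. All delays and balking decisions are independent. This is the $EDA/D/1$ queue of Lancia, Guadagni, Ndreca and Scoppola~\cite{lgns}. At integer times, the queue length $n_t$ and the number $l_t$ of late customers form a Markov chain.

Queues fed by a perturbed timetable go back to Winsten~\cite{win} and Kendall~\cite{ken}, and were studied as models of air traffic in~\cite{gns}. An airport that closes at night starts each day empty. Its stationary law is therefore useful only if it is approached soon enough, and if it can be computed accurately. On the first point, \cite{lgns} proves ergodicity by Foster's criterion, with no rate. On the second, it proves that the stationary law decays super-exponentially and deduces an error bound for the truncated balance equations. The bound contains a condition number, whose polynomial growth is suggested there on numerical grounds.

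Later work on scheduled arrivals has treated other questions. Araman, Chen, Glynn and Xia~\cite{acgx} study critical load and heavy traffic for a fixed Pareto-like delay law. Araman and Glynn~\cite{ag} characterise stability at critical load. Della Corte and Mandjes~\cite{dm} prove a many-sources large deviation principle on a finite horizon. We know of no earlier estimate of the speed at which $EDA/D/1$ reaches equilibrium. For truncations there are general upper bounds based on drift conditions~\cite{ig,mas}, but we know of no sharp estimate for this model.

In Section~\ref{sec:rate} we show that, from the empty state, the distance from equilibrium decays at the exponential rate $\max(\rho,e^{-1/\sigma})$. The corresponding relaxation time has order $\sigma+(1-\rho)^{-1}$, whereas Poisson input gives order $(1-\rho)^{-2}$~\cite{asm}.

Section~\ref{sec:mix} contains the main result. Let $\sigma\to\infty$, with $\rho$ bounded away from zero and $\log\frac1{1-\rho}=o(\sigma)$, and put $\gamma=(1-\rho)\sqrt\sigma$. Two times govern the approach to equilibrium:
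\begin{equation}\label{eq:times}
T_1=\tfrac12\,\sigma\log\sigma\,,\qquad
T_2=\frac{\sqrt\sigma}{2(1-\rho)\sqrt{\log(1/\gamma)}}\quad(\gamma<1)\,.
\end{equation}
The pool of late customers fills up in time $T_1$. If $\gamma$ is bounded away from zero, this is also the mixing time to first order. If $\gamma\to0$, the distance at time $T_1+uT_2$ tends to $e^{-u}(1-e^{-u})^{e^u-1}$. The reason is that $n_t+l_t$ keeps track of the record values of $l$ and forgets them at speed $1-\rho$.

The first regime resembles known cutoffs for the hypercube~\cite{dgm} and for Erlang's model~\cite{frt}. The second follows the picture of rare clumps of high values described by Aldous~\cite{ald}. We obtain the hitting times of high levels from integrated exponential martingales, a device used for autoregressive processes in~\cite{nov} and for the $M/M/\infty$ queue in~\cite{frt}. The step that gives convergence in total variation is a local limit theorem for the record, Lemma~\ref{lmm:local}.

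In Section~\ref{sec:trunc} we fix $\rho$ and $\sigma$ and let the truncation level $a$ grow. We find the asymptotics of both the condition number and the error. The bound of~\cite{lgns} turns out to have order $a^2$ times the discarded mass. The factor $a^2$ can be lowered to $\sqrt{\log a}$, and no further.

\section{Approach to equilibrium: pathwise representation and exponential rate}
\label{sec:rate}

Put $\eps=1-\rho$, $q=e^{-1/\sigma}$ and $p=1-q$. Let $B_i=0$ if customer $i$ balks and $B_i=1$ otherwise. The chain of~\cite{lgns} is
\begin{equation}\label{eq:chain}
l_{t+1}=l_t+B_{t+1}-m_t\,,\qquad n_{t+1}=(n_t-1)^++m_t\,,
\end{equation}
where, given the past and $B_{t+1}$, the number of arrivals $m_t$ is $\Bin(l_t+B_{t+1},p)$. It is ergodic, with stationary law $P=(P_{n,l})$. Write $\cL(\cdot)$ for a law and $\|\cdot\|$ for total variation distance. For the chain started at $(0,0)$, let
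\[
d(t)=\|\cL(n_t,l_t)-P\|\,,\qquad \tmix(\delta)=\min\{t:d(t)\le\delta\}\,.
\]
The function $d$ is non-increasing. Non-integer times are rounded down.

Let $H(s,t]$ count the balking customers among $s+1,\dots,t$, and put $H_t=H(0,t]$. Define
\[
W_t=l_t+(n_t-1)^+\,,\qquad Z_t=l_t+H_t\,,\qquad M_t=\max_{0\le s\le t}Z_s\,.
\]
By~\eqref{eq:chain}, $Z_{t+1}=Z_t+1-m_t$, so $Z$ moves up by at most one unit at a time. Also $W_{t+1}=\max(W_t+B_{t+1}-1,\,l_{t+1})$, and therefore
\begin{equation}\label{eq:W}
W_t=\max(W_0,M_t)-H_t\,.
\end{equation}
The pair $(W_t,l_t)$ is a function of $(n_t,l_t)$, and it determines the transition probabilities to $(n_{t+1},l_{t+1})$. Hence it is a Markov chain, and its distance $\hat d(t)$ from equilibrium satisfies $d(t+1)\le\hat d(t)\le d(t)$. It is enough to study $\hat d$.

From the empty state, $l_t=\sum_{1\le i\le t}B_i\mathbf 1\{\xi_i>t-i+1\}$. Summing instead over all integers $i\le t$ gives a stationary process $l'_t$. It is a sum of independent Bernoulli variables with parameters $\rho q^k$, $k\ge1$, and has mean $\mu=\rho q/p\le\sigma$. Loynes' construction~\cite{loy} completes it to a stationary chain:
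\begin{equation}\label{eq:loynes}
W'_t=\sup_{s\le t}\big(l'_s-H(s,t]\big)\,.
\end{equation}
Related representations through late customers appear in~\cite{acgx,ag}. In this coupling $l_t\le l'_t$ and $W_t\le W'_t$.

Finally, $\bar l_t\ge l_t$ denotes the number of late customers when the delays are the same but nobody balks. Given its initial value, $\bar l$ is independent of the sequence $\cB=(B_i)_{i\ge1}$. In equilibrium,
\[
\EE(1+x)^{\bar l}=\Pi(x)\,,\qquad\text{where}\quad \Pi(x)=\prod_{k\ge1}(1+q^kx)\,.
\]

\begin{thm}\label{thm:rate}
Fix $\rho,q\in(0,1)$ and let $t\to\infty$. If $q>\rho$, then $d(t)$ lies between two positive multiples of $q^t$. If $q\le\rho$, then
\[
d(t)=\rho^t\exp\Big(\frac\sigma2\log^2t+O(\log^{3/2}t)\Big)\,.
\]
\end{thm}

\begin{proof}
Put $l_s=0$ for $s\le0$. If $(W'_t,l'_t)\ne(W_t,l_t)$, then some $s\le t$ has both $l'_s>l_s$ and $l'_s>H(s,t]$: take $s=t$ or a maximiser in~\eqref{eq:loynes}. For $z>1$ let $r=\rho+\eps/z$. The variable $H(s,t]$ is independent of $(l_s,l'_s)$, and $\EE z^{-H(s,t]}=r^{t-s}$. We have $\EE z^{l'_s}\le\Pi(z)$. For $s\ge1$, a union bound over the customers $i\le0$ gives $\EE[z^{l'_s};\,l'_s>l_s]\le z\mu q^s\,\Pi(z)$. Thus
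\[
\hat d(t)\le\Pi(z)\Big(\frac{r^t}{1-r}+z\mu\sum_{s=1}^tq^sr^{t-s}\Big)\,.
\]
If $q>\rho$, fix $z$ with $r<q$. If $q\le\rho$, take $z=t$, so that $r^t=O(\rho^t)$ and $\log\Pi(t)=\frac\sigma2\log^2t+O(\log t)$. This proves the upper bounds.

The first lower bound follows from
\[
\PP(l_t=0)-\PP(l'_t=0)\ge\rho q^{t+1}\,\PP(l'_0=0)\,.
\]
For the second, let $w=\lceil2\sqrt{\sigma\log t}\,\rceil$ and $k=\lfloor\sigma\log t\rfloor$. Consider the independent events
\[
\{l'_0\ge w+k\}\,,\qquad\{H_t=k\}\,,\qquad\{\max_{s\le t}\bar l_s<w\}\,.
\]
The first has probability at least $\rho^{w+k}q^{\binom{w+k+1}2}$, and the second at least $(\eps t/k)^k\rho^t$. A union bound over sets of $w$ customers gives
\[
\PP(\bar l_s\ge w)\le q^{\binom{w+1}2}\prod_{j\le w}(1-q^j)^{-1}=O(t^{-2})\,,
\]
so the probability of the third tends to one. Together the events imply $W'_t\ge w>W_t$. Since $W_t\le W'_t$, the product of their probabilities is a lower bound for $\PP(W'_t\ge w)-\PP(W_t\ge w)$. It has the stated form.
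\end{proof}

\section{The mixing time for large delays}
\label{sec:mix}

In this section limits are taken along a sequence of parameters with $\sigma\to\infty$, $\rho<1$ and $\rho\to\rho_0\in(0,1]$. Recall $\gamma=\eps\sqrt\sigma$ and~\eqref{eq:times}. Let $\Phi$ be the standard normal distribution function.

\begin{thm}\label{thm:mix}
Let the chain start empty.
\begin{enumerate}
\item[(a)] If $\liminf\gamma>0$, then $\tmix(\delta)=T_1+O(\sigma)$ for each $\delta\in(0,1)$. If $\gamma\to\infty$, then for each $u\in\mathbb R$,
\[
d(T_1+u\sigma)\to G(u):=2\Phi\Big(e^{-u}\sqrt{\rho_0/(4-2\rho_0)}\Big)-1\,.
\]
\item[(b)] If $\gamma\to0$ and $\log(1/\eps)=o(\sigma)$, then for each $u>0$,
\[
d(T_1+uT_2)\to\Psi(u):=e^{-u}\,(1-e^{-u})^{e^u-1}\,.
\]
\item[(c)] Under the hypotheses of (b), fix $v\ge0$ and let $t=T_1+T_2\,e^{-v\sqrt{\log(1/\gamma)}}$. The total variation distance of the queue length $n_t$ from its stationary law tends to $2\Phi(v/\sqrt8)-1$.
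\end{enumerate}
\end{thm}

There is \emph{cutoff} if $\tmix(\delta)\sim\tmix(\delta')$ for all $\delta,\delta'\in(0,1)$; see~\cite{lp}.

\begin{crl}
Suppose $\log(1/\eps)=o(\sigma)$. The chain started empty has cutoff if and only if $\eps\sqrt{\sigma\log\log\sigma}\,\log\sigma\to\infty$.
\end{crl}

\begin{proof}
By passing to subsequences we may assume that (a) or (b) applies. In case (a) both conditions hold. In case (b), $(\log\Psi)'(u)=e^u\log(1-e^{-u})<0$, so $\Psi$ decreases strictly from $1$ to $0$ and
\begin{equation}\label{eq:tmix}
\tmix(\delta)=T_1+\big(\Psi^{-1}(\delta)+o(1)\big)T_2\,.
\end{equation}
Cutoff thus means that $T_1/T_2=\gamma\sqrt{\log(1/\gamma)}\,\log\sigma\to\infty$. This ratio increases with $\gamma$ for small $\gamma$, and tends to $K$ when $\gamma=K/(\log\sigma\sqrt{\log\log\sigma})$.
\end{proof}

\begin{rmk}
In both regimes $\tmix(\delta)/(\sigma+1/\eps)\to\infty$. The rate of Theorem~\ref{thm:rate} therefore underestimates the time to equilibrium by an unbounded factor. Part (c) shows that the queue length alone settles earlier than the pair, but only by a factor $\gamma^{o(1)}$ in the time elapsed after $T_1$.
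\end{rmk}

We write $O_P$ and $o_P$ for bounds in probability, and w.h.p.\ for ``with probability tending to one''. Two facts are used repeatedly. First, $N_s=q^{-s}(l_s-\mu)$ is a martingale, by~\eqref{eq:chain}. Second, by~\cite[Theorem~7.1]{cgs}:
\begin{itemize}
\item[(N)] A sum of independent Bernoulli variables with total variance $V$ is within $O(V^{-1/2})$, in total variation, of the normal variable with the same mean and variance rounded to the nearest integer.
\end{itemize}

\begin{lmm}\label{lmm:block}
Let $L\ge1$ be an integer and $\phi(w)=\PP(\max_{0\le s\le L}l'_s\ge w)$. Then
\[
\PP(W'_0\ge w)\le\phi(w)+\frac1{\eps L}\sum_{j\ge0}\phi(w+j)\,.
\]
\end{lmm}

\begin{proof}
If $W'_0\ge w$, then for some $k\ge0$ the maximum of $l'$ on $[-(k+1)L,-kL]$ is at least $w+H(-kL,0]$. This maximum is independent of $H(-kL,0]$. The probability is thus at most
\[
\sum_{k\ge0}\EE\phi(w+H_{kL})\le\phi(w)+\frac1L\sum_{s\ge0}\EE\phi(w+H_s)\,.
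\]
The walk $H$ spends mean time $1/\eps$ at each $j\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mix}(a)]
Let $t=T_1+u\sigma$. The means of $l_t$ and $l'_t$ differ by $\mu q^t\sim\rho_0e^{-u}\sqrt\sigma$. Both variances are asymptotic to $\sigma\rho_0(1-\rho_0/2)$. By (N), $\|\cL(l_t)-\cL(l'_t)\|\to G(u)$, which gives the lower bounds.

For $L=\lceil\sigma\rceil$, Doob's inequality for $N$ in the stationary chain gives $\phi(\mu+x)\le C\sigma/x^2$. By Lemma~\ref{lmm:block}, for $K\ge1$,
\[
\PP(W'_0\ge\mu+K\sqrt\sigma)\le C'\big(K^{-2}+(\gamma K)^{-1}\big)\,.
\]
So $W'_t$, and hence $W_t$, is at most $\mu+O_P(\sqrt\sigma)$.

Now couple the two chains at time $t$ so that $l_t=l'_t$ with maximal probability. On that event use the same balkings and arrivals afterwards. By~\eqref{eq:W}, the chains then agree at time $t+s$ provided that
\[
\max(W_t,W'_t)\le l'_{t+s}+H(t,t+s]\,.
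\]
For $s=K\sigma/\gamma$ the right-hand side is $\mu+K\sqrt\sigma+O_P(\sqrt\sigma)$, where the limiting bound on the last term does not depend on $K$. Therefore
\[
\lim_{K\to\infty}\limsup\hat d(T_1+u\sigma+K\sigma/\gamma)\le G(u)\,.
\]
Since $G$ decreases continuously from $1$ to $0$, both claims follow.
\end{proof}

For the rest of the section assume the hypotheses of (b), and put
\[
\Lambda=\log(1/\gamma)\,,\qquad y=\sqrt{\sigma\Lambda}\,,\qquad b=\tfrac12\sqrt{\sigma/\Lambda}\,,\qquad\Delta=\lceil\sigma\Lambda\rceil\,.
\]
The relevant records of $l$ will lie near $\sigma+y$ and fluctuate on the scale $b$. Since $\Lambda\to\infty$ and $\Lambda=o(\sigma)$,
\[
T_2=\frac b\eps=\frac{\sigma e^\Lambda}{2\sqrt\Lambda}\,,\qquad
1\ll b\ll\sqrt\sigma\ll y\ll\sigma\ll\Delta\ll T_2\,.
\]
Also $\eps\sigma=o(b)$, so $\mu=\sigma+o(b)$. Call a sequence of integers $w$ \emph{high} if $w=\sigma+(1+o(1))y$, and call $l$ \emph{central} if $|l-\sigma|\le y/2$. By Chebyshev's inequality, $l_s$ and $\bar l_s$ are w.h.p.\ central if they start at $\sigma+O(y)$ and $s/\sigma\to\infty$.

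The lemmas below hold along every sequence of admissible initial states, and hence uniformly in those states. The first is proved in Appendix~\ref{sec:app}.

\begin{lmm}\label{lmm:hit}
There is an increasing function $J$, with $\log(J(\sigma+ry)/\sigma)=(r^2+o(1))\Lambda$ uniformly in $\frac12\le r\le2$, such that the following hold for all high $w,w'$.
\begin{enumerate}
\item[(i)] $\log J(w')-\log J(w)=(1+o(1))(w'-w)/b$.
\item[(ii)] If $\sigma-y\le\bar l_0\le w-\frac12\sqrt\sigma$, the hitting time of $w$ by $\bar l$, divided by $J(w)$, converges in law to a standard exponential variable.
\item[(iii)] If $\bar l$ is stationary, then $\PP(\max_{0\le s\le J(w)}\bar l_s\ge w+j)\le C(1+\frac1{2b})^{-j}$ for all $j\ge0$.
\end{enumerate}
\end{lmm}

For times $t$ with $\log(t/\sigma)\sim\Lambda$, let $w(t)$ be the least integer with $J(w(t))\ge t$. Then $w(t)$ is high, and $J(w(t))\sim t$ by (i). Put $w_*=w(T_2)$.

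\begin{lmm}\label{lmm:moving}
Let $\bar M_t=\max_{s\le t}(\bar l_s+\eps s)$. If $\sigma-y\le\bar l_0\le w_*-\sqrt\sigma$, then
\[
\PP(\bar M_{uT_2}\le w_*+xb)\to\exp\big(-e^{-x}(e^u-1)\big)\,,
\]
uniformly for $(x,u)$ in compact subsets of $\mathbb R\times[0,\infty)$.
\end{lmm}

\begin{proof}
Fix $u>0$ and cut $[0,uT_2]$ into $k$ equal intervals. By Lemma~\ref{lmm:hit}(i) and (ii), from any admissible state, $\bar l$ stays below $w_*+x'b$ during one interval with limiting probability $\exp(-e^{-x'}u/k)$. At the cut points $\bar l$ is w.h.p.\ central, hence admissible. On the $j$th interval $\eps s/b$ lies between $(j-1)u/k$ and $ju/k$.

By the Markov property, minus the logarithm of the probability is therefore asymptotically between the lower and upper Riemann sums of $\int_0^ue^{v-x}\,dv$. Let $k\to\infty$. The convergence is locally uniform because the probability is monotone in $x$ and in $u$ and the limit is continuous.
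\end{proof}

We now restore the balking. Let $l_0=\bar l_0$ and $t=O(T_2)$. By Kolmogorov's inequality, the event
\[
\mathcal G=\Big\{\max_{s\le t}|H_s-\eps s|\le b^{2/3}\Big\}
\]
holds w.h.p. A customer counted in $\bar l_s-l_s$ has balked, and either is among the last $\Delta$ customers or has a delay greater than $\Delta$. On $\mathcal G$ there are never more than $\eps\Delta+2b^{2/3}=o(b)$ of the first kind. The mean total number of the second kind is at most $\eps te^{-\Lambda}=o(b)$. Consequently
\begin{equation}\label{eq:compare}
\max_{s\le t}|Z_s-\bar l_s-\eps s|=o_P(b)\,.
\end{equation}

Let $f_c(x)=ce^{-x}\exp(-ce^{-x})$, a Gumbel density. Let $\Gamma_c$ be the law of $w_*+\lfloor bX\rfloor$, where $X$ has density $f_c$.

\begin{lmm}\label{lmm:local}
If $l_0$ is central and $t\sim uT_2$ with $u>0$, then $\|\cL(M_t-H_t)-\Gamma_{1-e^{-u}}\|\to0$.
\end{lmm}

\begin{proof}
We condition on $\cB$, which makes $l$ a time-inhomogeneous Markov chain, and work on $\mathcal G$. Fix $x$ and put $w=w_*+\lfloor xb\rfloor$. We bound $\PP(M_t=w\mid\cB)$ from below by asking $Z$ to reach $w$, to fall back without reaching $w+1$, and to stay below $w+1$ afterwards.

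\emph{Reaching $w$.} Let $\tau$ be the hitting time of $w$ by $Z$. Since $Z$ has no upward jumps larger than one, $M_\tau=w$ and $\{\tau\le vT_2\}=\{M_{vT_2}\ge w\}$. By~\eqref{eq:compare} and Lemma~\ref{lmm:moving}, this event differs with probability $o(1)$ from $\{\bar M_{vT_2}>w_*+xb\}$, which is independent of $\cB$. Thus, in probability,
\begin{equation}\label{eq:tau}
\PP(\tau>vT_2\mid\cB)\to\exp\big(-e^{-x}(e^v-1)\big)\,.
\end{equation}

\emph{Falling back.} On $\{\tau\le t\}$, let $\tau'$ be the first time $s\ge\tau$ such that $Z_s=w+1$, or $Z_s\le w-2\sqrt\sigma$, or $s=t$. For $\tau\le s<\tau'$ we have $l_s\ge k:=w-3\sqrt\sigma$, because $H_t=O(b)$. Now
\[
kp=1+(1+o(1))\frac y\sigma=1+\frac{1+o(1)}{2b}\,,\qquad\text{so}\quad
\eta:=2\Big(1-\frac1{kp}\Big)\sim\frac1b\,.
\]
At these times the conditional mean of $e^{\eta(1-m_s)}$ is at most
\[
\exp\big(\eta-kp(1-e^{-\eta})\big)\le\exp\big(\eta-kp\,\eta(1-\eta/2)\big)=1\,.
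\]
Hence $e^{\eta Z_s}$ is a supermartingale between $\tau$ and $\tau'$. Given the history up to $\tau$, the event $Z_{\tau'}\le w$ therefore has probability at least $1-e^{-\eta}\sim1/b$.

\emph{Staying below.} Suppose $Z_{\tau'}\le w$. If $\tau'=t$, then $M_t=w$. Otherwise $l_{\tau'}\le w_*-\sqrt\sigma$. Then $l_{\tau'+j}$ is dominated by a fresh copy $\bar l_j$ started at $\lfloor w_*-\sqrt\sigma\rfloor$, and
\[
Z_{\tau'+j}\le\bar l_j+\eps j+\eps\tau'+b^{2/3}\,,\qquad 0\le j\le t-\tau'\,.
\]
Apply Lemma~\ref{lmm:moving} at $(x-\tau'/T_2,\,u-\tau'/T_2)$ and use $\tau'\ge\tau$. The conditional probability that $M_t=w$ is at least $\exp(-e^{-x}(e^u-e^{\tau/T_2}))-o(1)$.

Combining the last two steps and integrating against~\eqref{eq:tau},
\begin{align*}
b\,\PP(M_t=w\mid\cB)&\ge\int_0^ue^{v-x}\,e^{-e^{-x}(e^v-1)}\,e^{-e^{-x}(e^u-e^v)}\,dv-o_P(1)\\
&=f_{e^u-1}(x)-o_P(1)\,.
\end{align*}
As a function of $x$, the left-hand side is a random probability density $\hat f$. Since $f_{e^u-1}$ is also a probability density, the lower bound is enough: by dominated convergence,
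\[
\EE\int|\hat f-f_{e^u-1}|=2\int\EE(f_{e^u-1}-\hat f)^+\to0\,.
\]
Given $\cB$, subtracting $H_t$ translates $\hat f$ by $H_t/b=u+o_P(1)$. Translation is continuous in $L^1$, and $f_{e^u-1}(x+u)=f_{1-e^{-u}}(x)$. Averaging over $\cB$ ends the proof.
\end{proof}

Let $\nu$ be the rounded normal law with mean $\sigma$ and variance $\sigma/2$.

\begin{lmm}\label{lmm:product}
Let $l_0$ be central, $t=O(T_2)$ and $\log(t/\sigma)\sim\Lambda$. Then $M_t=w(t)+O_P(b)$, and
\[
\|\cL(M_t-H_t,\,l_t)-\cL(M_t-H_t)\otimes\nu\|\to0\,.
\]
\end{lmm}

\begin{proof}
Put $t'=t-\Delta\sim t$. By Lemma~\ref{lmm:hit}, the maxima of $\bar l$ over $[0,t]$ and over $[0,t']$ are both $w(t)+O_P(b)$. By~\eqref{eq:compare}, so are $M_t$ and $M_{t'}$. Moreover $\bar l_{t'}$ is w.h.p.\ central and $\Delta=o(t)$. So for each fixed $K$, w.h.p.\ $\bar l$ stays below $w(t)-Kb$ on $[t',t]$. It follows that $M_t=M_{t'}$ w.h.p.

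Condition on $\cB$ and on the path up to $t'$. This determines $M_{t'}-H_t$, and makes $l_t$ a sum of independent Bernoulli variables with mean
\[
l_{t'}q^\Delta+\sum_{k=1}^\Delta B_{t-k+1}q^k=\frac qp+O_P(ye^{-\Lambda}+\eps\sigma)=\sigma+o_P(\sqrt\sigma)\,.
\]
Its variance is $O_P(\sigma e^{-\Lambda})+\sum_{k\le\Delta}B_{t-k+1}q^k(1-q^k)=\sigma/2+o_P(\sigma)$. By (N), the conditional law of $l_t$ is within $o_P(1)$ of $\nu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mix}(b) and (c)]
We first identify the stationary law. Lemma~\ref{lmm:block} with $L=\lfloor T_2\rfloor$, together with Lemma~\ref{lmm:hit}(iii), gives
\[
\PP(W'_0\ge w_*+j)\le C\big(1+\tfrac1{2b}\big)^{-j}\,,\qquad j\ge0\,.
\]
Run the stationary chain for a time $t=uT_2$. Its initial value $l'_0$ is w.h.p.\ central. By~\eqref{eq:W}, $W'_t=M_t-H_t$ unless $W'_0>M_t$. Comparing both variables with $w_*+ub/2$, and using~\eqref{eq:compare} and Lemma~\ref{lmm:moving},
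\[
\limsup\PP(W'_0>M_t)\le Ce^{-u/4}+\exp\big(-e^{-u/2}(e^u-1)\big)\,.
\]
Apply Lemmas~\ref{lmm:local} and~\ref{lmm:product} and let $u\to\infty$. We obtain
\begin{equation}\label{eq:stat}
\|\cL(W'_0,l'_0)-\Gamma_1\otimes\nu\|\to0\,.
\end{equation}

Now start the chain empty. Then $l_{T_1}=\sigma+O_P(\sqrt\sigma)$. Also $N_0=-\mu$ and $\operatorname{Var}N_s\le\sigma q^{-2s}$. By Kolmogorov's inequality, $N$ stays negative up to time $T_1-K\sigma$ with probability at least $1-2e^{-2K}$, for large $\sigma$. For $T_1-K\sigma\le s\le T_1$, the same inequality gives
\[
l_s-\mu\le e^K\sigma^{-1/2}\max_{j\le T_1}|N_j-N_0|=O_P(\sqrt\sigma)\,.
\]
Hence $W_{T_1}\le\max_{s\le T_1}l_s\le\sigma+O_P(\sqrt\sigma)$.

Restart the clock at $T_1$. W.h.p.\ the new $l_0$ is central and the new $W_0$ is at most $\sigma+y/2$. At the times covered by Lemma~\ref{lmm:product} we then have $W_t=M_t-H_t$ w.h.p. By Lemmas~\ref{lmm:local} and~\ref{lmm:product} and by~\eqref{eq:stat}, with $c=1-e^{-u}$,
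\[
\hat d(T_1+uT_2+O(1))\to\frac12\int|f_c-f_1|=\frac12\int_0^\infty|ce^{-cz}-e^{-z}|\,dz=(1-c)\,c^{c/(1-c)}\,.
\]
This equals $\Psi(u)$, which proves (b).

For (c), take $t=T_2e^{-v\sqrt\Lambda}$ on the new clock. By Lemma~\ref{lmm:hit}(i), $w(t)=w_*-(v/2+o(1))\sqrt\sigma$. W.h.p.\ $W_t>l_t$, and then $n_t=W_t-l_t+1$. Since $b\ll\sqrt\sigma$, Lemma~\ref{lmm:product} shows that $\cL(n_t)$ is within $o(1)$ of the rounded normal law with mean $w(t)-\sigma$ and variance $\sigma/2$. By~\eqref{eq:stat}, the same holds in equilibrium with mean $w_*-\sigma$. The distance between these two laws tends to $2\Phi(v/\sqrt8)-1$.
\end{proof}

\section{Conditioning and error of the truncated balance equations}
\label{sec:trunc}

Fix $\rho,q\in(0,1)$ and let $Q$ be the transition matrix of~\eqref{eq:chain}. The scheme of~\cite[Section~4]{lgns} keeps the unknowns in the triangle $\cT=\{n+l\le a\}$, where $a$ is called $\alpha_{\max}$ there. It replaces the last balance equation, that of $x_*=(0,a)$, by the normalisation. The matrix $A$ of this system is given by\footnote{We write the unknowns as a column, so that the rows of $A$ are the equations. With this convention the indices of $Q$ in the display defining $A$ in~\cite{lgns} are to be transposed.}
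\[
(Av)(x)=v(x)-\sum_{x'\in\cT}v(x')Q(x',x)\quad(x\ne x_*)\,,\qquad(Av)(x_*)=\sum_{x'\in\cT}v(x')\,.
\]
Let $\tilde P$ be the solution of the system and $\kappa(A)=\|A\|_1\|A^{-1}\|_1$ its condition number. Let $r_a=\sum_{n+l>a}P_{n,l}$ be the discarded mass.

\begin{thm}\label{thm:trunc}
For fixed $\rho,q\in(0,1)$ and $a\to\infty$,
\[
\kappa(A)\sim\frac{6a}{1-\rho}\,,\qquad
\sum_{n+l\le a}|P_{n,l}-\tilde P_{n,l}|\sim r_a\sqrt{\frac{8(1-\rho)\,\sigma\log a}{\pi\rho}}\,.
\]
\end{thm}

The proof uses the standard perturbation calculus of finite chains~\cite{sch} and a shift-coupling~\cite{at}. The diagonal index $\alpha_t=n_t+l_t$ changes by $B_{t+1}-\mathbf 1\{n_t>0\}$ at each step. So the chain leaves $\cT$ only from $x_*$, and does so with probability $\rho$. Let $\tilde Q$ be the chain on $\cT$ in which this move is replaced by staying at $x_*$. It can reach $(0,0)$ from every state, so it has a unique stationary law. That law solves the truncated system.

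For a probability measure $\lambda$ on $\cT$, let $D_\lambda$ be the unique signed measure of total mass zero with $D_\lambda(I-\tilde Q)=\lambda-\delta_{x_*}$. Write $D_x$ when $\lambda=\delta_x$, so that $D_{x_*}=0$. Then $A$ is invertible, and the columns of $A^{-1}$ are $\tilde P$ and the $D_x$ with $x\ne x_*$.

Suppose that $\tilde Q$ is started from $\lambda$ and stopped at an integrable stopping time $S$. Let $\lambda'$ be its law at time $S$, and $U$ its mean occupation measure before $S$. Then $U(I-\tilde Q)=\lambda-\lambda'$, whence
\begin{equation}\label{eq:stop}
D_\lambda-D_{\lambda'}=U-(\EE S)\,\tilde P\,.
\end{equation}

Let $\chi$ be the law of the state at which the original chain re-enters $\cT$ after leaving it. Its balance equations read $P|_\cT(I-\tilde Q)=\rho P_{0,a}(\chi-\delta_{x_*})$, and so
\begin{equation}\label{eq:resid}
P|_\cT-(1-r_a)\tilde P=\rho P_{0,a}\,D_\chi\,.
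\end{equation}

Finally, equating the flows between consecutive diagonals and summing gives $\eps r_a=\rho P_{0,a}+\sum_{j>a}P_{0,j}$. A state $(0,j)$ with $j>a$ is reached only from $x_*$ or from outside $\cT$, and only if none of $j$ customers arrives. The last sum is thus at most $q^a(r_a+P_{0,a})$, and
\begin{equation}\label{eq:ra}
\rho P_{0,a}\sim\eps\,r_a\,.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:trunc}]
\emph{The condition number.} Every column of $A$ has norm at most $3$. The column of $x=(2,a-2)$ has norm $3-2Q(x,x)$, where $Q(x,x)=\rho(a-1)pq^{a-2}$. So $\|A\|_1\to3$.

Let $S$ be the hitting time of $(0,0)$ by $\tilde Q$, and $V$ the number of times $t<S$ with $n_t=0$. The drift of $\alpha$ is at most $-\eps+\mathbf 1\{n=0\}$, so $\eps\,\EE_xS\le a+\EE_xV$.

Fix $k$. From $\{\alpha\le k\}$ the origin is reached within $k+1$ steps with probability at least $\eps^{k+1}p^k$. The mean time spent in this set before $S$ is therefore at most a constant $C_k$. From $\{\alpha>k\}$, a move of the original chain into $\{n=0\}$ has probability at most $q^k$. Counting the suppressed moves at $x_*$, each move into $\{n=0\}$ contributes at most $1/\eps$ to $\EE_xV$. Hence $\eps\,\EE_xV\le1+C_k+q^k\EE_xS$. As $k$ is arbitrary,
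\[
\max_x\EE_xS\le(1+o(1))\,a/\eps\,.
\]
Let $U_x$ be the mean occupation measure before $S$, starting from $x$. By~\eqref{eq:stop}, $D_x=U_x-U_{x_*}-(\EE_xS-\EE_{x_*}S)\tilde P$. Therefore
\begin{equation}\label{eq:Dbound}
\|D_x\|_1\le2\max(\EE_xS,\EE_{x_*}S)\le(2+o(1))\,a/\eps\,.
\end{equation}

Since $l'_0$ has finite mean, $aP_{0,a}\to0$. So~\eqref{eq:resid} and~\eqref{eq:Dbound} give $\tilde P\to P$ in $\ell^1$. The index $\alpha$ decreases by at most one per step, with probability at most $\eps$. Thus $U_{x_*}(\alpha>k)\ge(a-k)/\eps$. As $D_{(0,0)}=(\EE_{x_*}S)\tilde P-U_{x_*}$ has mass zero,
\[
\|D_{(0,0)}\|_1\ge2\Big(\frac{a-k}\eps-(\EE_{x_*}S)\,\tilde P(\alpha>k)\Big)\,.
\]
Letting $a\to\infty$ and then $k\to\infty$ gives $\|A^{-1}\|_1\sim2a/\eps$. This proves the first claim.

\emph{Reduction of the error to a finite sum.} Put $K=\lfloor\sigma\log a\rfloor$, so that $1\le aq^K\le1/q$. By~\eqref{eq:resid} and~\eqref{eq:ra}, it remains to show that
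\begin{equation}\label{eq:goal}
\|D_\chi\|_1\sim\sqrt{8K/(\pi\rho\eps)}\,.
\end{equation}
For $i=0,1$, let $X^i$ be the original chain started at $x_*$ and conditioned on $B_1=i$, and let $\lambda^i_k=\cL(X^i_k)$. The chain $X^1$ leaves $\cT$ at time $1$ and re-enters it with law $\chi$. The chain $\tilde Q$ waits at $x_*$ for a mean time $1/\eps$ and then jumps with law $\lambda^0_1$. So $\|D_{\lambda^0_1}\|_1\le2/\eps$, by~\eqref{eq:stop}.

Except with probability $O(e^{-ca})$, at least $pa/2$ customers arrive in the first slot in each chain. The server is then busy until time $pa/2$. Up to that time $X^i_k$ avoids $x_*$ and lies on the diagonal $a+i-H(1,k]$.

Couple the two chains in three stages. First use the same $B_2,\dots,B_K$. Then freeze $X^0$ and run $X^1$ until its next balking, which puts both on the same diagonal. Then feed both with the same new customers, until everyone who was late at the end of the second stage has arrived. The chains are now in the same state, and we stop them.

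At time $K$ each chain has at most $aq^K+\sigma=O(1)$ late customers on average, so the last two stages take mean time $O(1)$. They end before time $pa/2$ except with probability $O(e^{-ca})$. If either exception occurs, we instead stop each chain as soon as it is in $\cT$. By~\eqref{eq:Dbound}, this contributes $o(1)$.

Apply~\eqref{eq:stop} to $X^0$ from time $1$ and to $X^1$ from its re-entry. Among the times $1,\dots,K$, the chain $X^1$ spends mean time $O(1)$ outside $\cT$. The two occupation measures are thus within $O(1)$ of $\sum_{k\le K}\lambda^0_k$ and $\sum_{k\le K}\lambda^1_k$. Subtracting, we get in $\ell^1$
\[
D_\chi=\sum_{k=1}^K(\lambda^1_k-\lambda^0_k)+O(1)\,.
\]

\emph{Evaluation of the sum.} Given $\cB$, the variable $l_k$ is the sum of a $\Bin(a,q^k)$ variable and an independent variable of mean at most $\sigma$. A unit shift changes $\Bin(a,q^k)$ by $O((aq^k)^{-1/2})$ in $\ell^1$. In the coordinates $(\alpha,l)$ we therefore have
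\[
\lambda^i_k=\cL\big(a+i-\Bin(k-1,\eps)\big)\otimes\Bin(a,q^k)+O\big((aq^k)^{-1/2}\big)\,.
\]
By Chebyshev's inequality, $\Bin(a,q^k)$ gives mass $1-O((aq^k)^{-1})$ to the interval $(aq^{k+1/2},aq^{k-1/2})$. These intervals are disjoint, and all the errors sum to $O(1)$ over $k\le K$. The $\ell^1$ distance between a unimodal law and its unit shift is twice its largest atom. Hence
\[
\|D_\chi\|_1=\sum_{k=1}^K2\max_j\PP\big(\Bin(k-1,\eps)=j\big)+O(1)\sim\sum_{k=1}^K\frac2{\sqrt{2\pi\rho\eps k}}\,,
\]
which is~\eqref{eq:goal}.
\end{proof}

\begin{rmk}
The path that climbs the axis $n=0$ gives $P_{0,a}\ge P_{0,0}\,\rho^aq^{\binom{a+1}2}$, and~\cite{lgns} proves an upper bound of the same order. By~\eqref{eq:ra}, the a priori estimate of~\cite{lgns} has order $a\,\kappa(A)\,r_a$, that is, $a^2r_a$. The least possible error on $\cT$ of a probability vector supported there is $r_a$, attained by conditioning $P$ on $\cT$; compare~\cite{zl}. The bare truncation misses this optimum by a factor that is unbounded but grows very slowly. For $a=100$ and $\rho=0.99$, the expression $6a/(1-\rho)$ equals $6\times10^4$. This is consistent with the values of $\kappa(A)$ up to order $10^5$ reported in~\cite{lgns}.
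\end{rmk}

\section{Conclusions}

We have given matching upper and lower bounds for the convergence of the $EDA/D/1$ chain from the empty state, and for the error of its truncated balance equations. For large delays, equilibrium is limited either by the filling of the pool of late customers or by the slow renewal of their record number. Cutoff is lost when the second time becomes comparable with the first.

Three cases are not covered. When $(1-\rho)\sqrt\sigma$ has a finite positive limit, we have located the mixing time to within $O(\sigma)$ but have not found the profile. Theorem~\ref{thm:mix} excludes loads with $1-\rho\le e^{-c\sigma}$. Theorem~\ref{thm:trunc} concerns fixed parameters and is not claimed to be uniform as $\rho$ or $q$ tends to one.

\appendix
\section{Hitting times of high levels}
\label{sec:app}

\begin{proof}[Proof of Lemma~\ref{lmm:hit}]
For $z,\theta>0$ define
\[
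F_l(z)=l\log(1+z/b)-\log\Pi(z/b)\,,\qquad
h_\theta(l)=\theta\int_0^\infty z^{\theta-1}e^{F_l(z)}\,dz\,.
\]
The integral converges because $\Pi$ grows faster than any power. We have $\EE_l(1+x)^{\bar l_1}=(1+qx)^{l+1}$ and $\Pi(x)=(1+qx)\Pi(qx)$. Hence
\begin{equation}\label{eq:scale}
\EE_l\,e^{F_{\bar l_1}(z)}=e^{F_l(qz)}\,,
\end{equation}
and $q^{\theta s}h_\theta(\bar l_s)$ is a martingale. The chain $\bar l$ moves up by at most one unit at a time. Optional stopping at the hitting time $\bar\tau_w$ of $w$ gives
\begin{equation}\label{eq:laplace}
\EE_l\,e^{-\theta\bar\tau_w/\sigma}=h_\theta(l)/h_\theta(w)\,,\qquad l\le w\,.
\end{equation}

For $0\le x\le1$ we have $\log\Pi(x)=\sigma x-\sigma x^2/4+O(x+\sigma x^3)$. Write $l=\sigma+ry$ and recall that $y/b=2\Lambda$ and $\sigma/b^2=4\Lambda$. Uniformly in $|r|\le2$ and $0<z\le5$,
\begin{equation}\label{eq:F}
F_l(z)=\Lambda\big(2rz-z^2+O(z/b)\big)\,.
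\end{equation}
In particular $F_l(5)\le-4\Lambda$. As a function of $\log(1+z/b)$, $F_l$ is a linear function minus a cumulant generating function. So it is concave, and it vanishes at zero. For $z\ge5$ this gives
\begin{equation}\label{eq:Ftail}
F_l(z)\le-\tfrac45\Lambda\,b\log(1+z/b)\le-\tfrac45\Lambda\log(1+z)\,.
\end{equation}

Define the increasing function
\[
J(l)=\sigma\int_{\Lambda^{-2}}^5e^{F_l(z)}\,\frac{dz}z\,.
\]
The estimate of $\log(J/\sigma)$ follows from~\eqref{eq:F}, since $2rz-z^2$ has maximum $r^2$. If $w$ is high, then $F_w(z)=\Lambda(1-(z-1)^2+o(1))$. The probability measure proportional to the integrand of $J(w)$ therefore concentrates at $z=1$. The ratio $J(w+1)/J(w)$ is the mean of $1+z/b$ under this measure, so it equals $1+(1+o(1))/b$. This holds for every high sequence, hence uniformly between any two of them. That proves (i).

For (ii), fix $\lambda>0$ and take $\theta=\lambda\sigma/J(w)$, so that $\theta\log\Lambda\to0$. Split the integral defining $h_\theta(l)$ at $\Lambda^{-2}$ and at $5$. On the first part $F_l=O(1/\Lambda)$, and the contribution is $(1+o(1))\Lambda^{-2\theta}\to1$. On the second part $z^\theta\to1$ uniformly. The third part is $o(1)$ by~\eqref{eq:Ftail}. Thus, uniformly in $\sigma-y\le l\le w$,
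\[
h_\theta(l)=1+\lambda\,J(l)/J(w)+o(1)\,.
\]
If $l\le w-\frac12\sqrt\sigma$, then $J(l)/J(w)\to0$ by (i) and monotonicity. So~\eqref{eq:laplace} gives $\EE_l\,e^{-\lambda\bar\tau_w/J(w)}\to1/(1+\lambda)$, which proves (ii).

For (iii), take $\theta=\sigma/J(w)$, and let $\tilde h$ be defined as $h_\theta$ with the integral restricted to $z\le5$. By~\eqref{eq:scale}, $q^{\theta s}\tilde h(\bar l_s)$ is a non-negative supermartingale. In equilibrium $\EE\,e^{F_{\bar l_0}(z)}=1$, so its initial mean is $5^\theta\le5$. Since $\tilde h$ is increasing, the maximal inequality gives
\[
\PP\Big(\max_{0\le s\le J(w)}\bar l_s\ge w+j\Big)\le\frac{5e}{\tilde h(w+j)}\,.
\]
Keeping only $z\ge\frac12$ in the integral, and using the concentration at $z=1$, we get $\tilde h(w+j)\ge(1-o(1))(1+\frac1{2b})^j$ uniformly in $j\ge0$.
\end{proof}

\end{document}
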